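# Sparse Unit-Sum Regression: Exact Solution Paths and Correlated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koning and Bekker (2019) solved $\ell_0\ell_1$-regularized unit-sum regression exactly for an orthogonal design and a single value of the tuning parameters. We extend their result in two directions. First, after sorting, we compute the best $k$-sparse solution for every value of the $\ell_1$-bound in $O(k)$ operations in total. The path has at most $\lfloor 3k/2\rfloor-1$ sign patterns, which is sharp, and the solutions are nested in $k$. Second, we solve the long-only problem for any number of sectors with a common variance and non-negative correlation in $O(m\log m)+2^{O(\sqrt k)}$ operations, where $m$ is the number of variables. Finally, for every finite family of blocks, we determine whether the problem with a Gram matrix assembled from these blocks is polynomial or NP-hard.

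## 1 Introduction

Regression weights that add up to one occur in index tracking, forecast combination and synthetic control. Users often want few non-zero weights and a small total negative weight. For a response $y$ and a design $X$ with $m$ columns, Koning and Bekker (2019) therefore proposed the problem

$$
\min_\beta \|y-X\beta\|_2^2\quad\text{s.t.}\quad \sum_{i=1}^m\beta_i=1,\quad \|\beta\|_0\le k,\quad \|\beta\|_1\le 1+2s, \tag{1}
$$

with $1\le k\le m$ and $s\ge0$. Their main result is an exact algorithm for orthogonal $X$. It sorts $X'y$ and compares up to $k$ ways of dividing the support into positive and negative weights.

Related exact results also rest on symmetry. Kyrillidis et al. (2013) give greedy algorithms for the orthogonal problem with $s=0$ and $s=\infty$. Beck and Hallak (2016) reduce sparse projection onto a permutation-invariant convex set to $k+1$ convex problems. Hou et al. (2026) treat the sparse simplex by duality. Sankaran and Patil (1999) select a portfolio of limited size when all correlations are equal.

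These results leave two questions. The first concerns the tuning parameters, which Koning and Bekker select on a grid. Without the $\ell_0$-restriction, the solution can be followed as the $\ell_1$-parameter varies (Brodie et al., 2009). With it, the problem is not convex and the solution can jump.

The second question is how far orthogonality can be relaxed. Elton et al. (1977) study assets grouped in sectors, but without a bound on their number. In ordinary subset selection, block-diagonal designs with small blocks are tractable (see Del Pia et al., 2020). In (1), however, the unit-sum restriction ties the blocks together, and sorting within blocks leaves exponentially many candidates.

This paper makes four contributions. [1] Under orthogonality, we solve (1) for all $s\ge0$ in $O(k)$ operations after sorting. This is the order of work needed to compare the candidates of Koning and Bekker at one value of $s$. We also find the exact worst-case number of sign patterns (Theorem 1 and Proposition 2). [2] We show that a greedy rule is exact for every $s$, which fills the range between the two cases of Kyrillidis et al. (Theorem 2). [3] For $s=0$, the setting of the index tracking application of Koning and Bekker, we solve (1) for arbitrarily many equicorrelated sectors (Theorem 3). [4] We classify all finite families of blocks (Theorem 4). For example, suppose the variables form mutually orthogonal pairs with unit variances and a fixed rational correlation $\rho$. Unless P = NP,

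- for $s=0$, the problem is solvable in polynomial time exactly when $\rho\ge0$;
- for $s>0$, it is solvable in polynomial time exactly when $\rho=0$.

Section 2 derives the path in $s$, and Section 3 the path in $k$. Section 4 treats block-diagonal designs. The longer proofs are collected in the Appendix.

## 2 Orthogonal Design

Write $\eta=X'y$ and $x_+=\max(x,0)$. Up to a constant, the objective in (1) is $Q(\beta)=\beta'X'X\beta-2\eta'\beta$. A unit-sum vector with *short mass* $z=\sum_i(-\beta_i)_+$ has $\|\beta\|_1=1+2z$, so the last restriction in (1) reads $z\le s$.

In Sections 2 and 3 we take $X'X=I_m$ and $\eta_1\ge\dots\ge\eta_m$, with ties allowed. Let $p\ge1$, $n\ge0$, $p+n\le m$ and $z\ge0$, with $z=0$ if $n=0$. Define $\beta^{(p,n,z)}$ as the minimizer of $Q$ over the vectors whose first $p$ elements are non-negative with sum $1+z$, whose last $n$ elements are non-positive with sum $-z$, and whose other elements vanish.

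We use two observations of Koning and Bekker. First, sorting a feasible vector in decreasing order preserves feasibility and does not increase $Q$. So (1) has a solution $\beta^{(p,n,z)}$ with $p+n=k$ and $z\le s$. Second, if $\beta^{(p,n,z)}$ has $p+n$ non-zero elements, the sign restrictions are inactive and these elements are

$$
\eta_i-\frac{E_p^+-1-z}{p}\quad(i\le p),\qquad \eta_i-\frac{E_n^-+z}{n}\quad(i>m-n), \tag{2}
$$

where $E_p^+=\sum_{i\le p}\eta_i$ and $E_n^-=\sum_{i>m-n}\eta_i$. For $n\ge1$, the value of $Q$ at (2) is a strictly convex quadratic in $z$. Its coefficients take $O(1)$ operations to obtain from running sums of $\eta_i$ and $\eta_i^2$. Our algorithms report solutions in the form (2).

Fix $k\ge2$ and put

$$
W(z)=\min_{1\le p\le k-1}Q(\beta^{(p,k-p,z)}).
$$

The optimal value of (1) is then

$$
\min\Big\{Q(\beta^{(k,0,0)}),\ \min_{0\le z\le s}W(z)\Big\}. \tag{3}
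$$

### 2.1 The objective as a function of $p$ and $n$

Define the non-decreasing sequences

$$
z_j^+=\sum_{i<j}(\eta_i-\eta_j)-1,\qquad z_j^-=\sum_{i<j}(\eta_{m+1-j}-\eta_{m+1-i}),
$$

which are the breakpoints of Koning and Bekker. For $j\ge2$, define the *scores*

$$
u_j(z)=\frac{(z-z_j^+)_+}{\sqrt{j(j-1)}},\qquad v_j(z)=\frac{(z-z_j^-)_+}{\sqrt{j(j-1)}}.
$$

The scores are non-decreasing in $z$. They are non-increasing in $j$, and strictly decreasing while positive. The next lemma is a one-sided form of Helmert's decomposition of a sum of squares.

**Lemma 1.** *For $j\le p$, element $j$ of $\beta^{(p,n,z)}$ is non-zero if and only if $z>z_j^+$. For $j\le n$, element $m+1-j$ is non-zero if and only if $z>z_j^-$. Moreover,*

$$
Q(\beta^{(p,n,z)})=q(z)-\sum_{j=2}^p u_j(z)^2-\sum_{j=2}^n v_j(z)^2, \tag{4}
$$

*where $q(z)=(1+z)^2-2\eta_1(1+z)+z^2+2\eta_mz$.*

See the Appendix for the proof. By (4), $W$ is continuous, and a best split $(p,n)$ at a given $z$ collects the $k-2$ largest scores.

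### 2.2 The best split as a function of $z$

For $z>0$, let $p_z$ and $n_z$ count the indices $j\le k-1$ with $z_j^+<z$ and $z_j^-<z$, respectively. Both counts are positive, non-decreasing and left-continuous. Let

$$
\bar z=\inf\{z>0: p_z+n_z\ge k\},
$$

which is finite.

If $0<z\le\bar z$, there is room for all positive scores, so $W(z)$ is attained by $\beta^{(p_z,n_z,z)}$. Since $2\le p_z+n_z\le k-1$, at most $k-2$ pairs occur in this range.

Now let $z>\bar z$. For $1\le p\le k-2$, moving from $(p,k-p)$ to $(p+1,k-p-1)$ changes the objective by

$$
D_p(z)=v_{k-p}(z)^2-u_{p+1}(z)^2.
$$

The two scores cannot both vanish, as that would give $p_z+n_z\le k-1$. This has three consequences.

First, $D_p(z)$ is strictly increasing in $p$. Second, a best split contains no zero score, since it could be exchanged for a positive one. So its minimizer has $k$ non-zero elements. Third, $D_p(z)$ has the sign of the affine function

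$$
L_p(z)=\frac{z-z^-_{k-p}}{\sqrt{(k-p)(k-p-1)}}-\frac{z-z^+_{p+1}}{\sqrt{(p+1)p}}.
$$

The slope of $L_p$ has the sign of $2p+1-k$, whatever the data.

The signs of all $L_p$ are constant just to the right of $\bar z$. Let $(p_0,k-p_0)$ be a best split there. Suppose that $p_0\le k/2$; otherwise interchange the roles of $p$ and $n$. We distinguish three cases.

- If $p<p_0$, then $L_p$ starts non-positive and decreases, so $D_p\le0$ on $(\bar z,\infty)$.
- If $p\ge\lfloor k/2\rfloor$, then $L_p$ starts non-negative and does not decrease, so $D_p\ge0$ on $(\bar z,\infty)$.
- If $p_0\le p<\lfloor k/2\rfloor$, then $L_p$ starts non-negative and decreases, so it has one root $t_p>\bar z$. These roots increase strictly with $p$, because $D_{p+1}(t_p)>D_p(t_p)=0$.

Hence the best split starts at $p_0$, and $p$ increases by one at each root until it reaches $\lfloor k/2\rfloor$. We have proved the following.

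**Proposition 1.** *The half-line $(0,\infty)$ splits into at most $k-2+\lfloor k/2\rfloor$ intervals $(t,t']$, the last unbounded. On each, $W(z)$ is attained by (2) for a fixed pair $(p,n)$, with $p$ positive and $n$ negative elements. As $z$ grows, $p+n$ first increases to $k$. After that $p+n=k$ and $|p-n|$ does not increase.*

### 2.3 The solution path

The function $W$ need not be monotone, so (3) calls for its running minimum. Algorithm 1 computes it in one sweep.

> **Algorithm 1: Solving (1) for all $s\ge0$**
>
> *Input:* the $k$ largest and $k$ smallest elements of $\eta$, sorted.
>
> 1. Take $\beta^{(k,0,0)}$ as the incumbent, with value $B$. Report it for $s=0$.
> 2. Merge the lists $(z_j^+)_{j<k}$ and $(z_j^-)_{j<k}$ to find $\bar z$ and the intervals below it. Find $p_0$ and the roots $t_p$ to obtain the remaining intervals.
> 3. For each interval $(t,t']$, from left to right, let $\hat z$ minimize the quadratic $W$ on its closure.
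>    - If $W(\hat z)\ge B$, report the incumbent on $(t,t']$.
>    - Otherwise solve $W(r)=B$ for $r\in[t,\hat z)$. Report the incumbent on $(t,r]$ and $\beta^{(p,n,s)}$ on $(r,\hat z]$. Then make $\beta^{(p,n,\hat z)}$ the incumbent, set $B=W(\hat z)$, and report it on $(\hat z,t']$.

**Theorem 1.** *Let $X'X=I_m$ and $2\le k\le m$. Algorithm 1 finds a solution $\hat\beta(s)$ of (1) for every $s\ge0$, using $O(k)$ arithmetic operations, comparisons and square roots. The map $\hat\beta$ consists of fewer than $3k$ affine pieces and has at most $\lfloor3k/2\rfloor-1$ sign patterns.*

*Proof.* By induction, the incumbent solves (1) for $s=t$ when the interval $(t,t']$ is reached. In particular $B\le W(t)$, so $r$ exists. On this interval, $W$ decreases up to $\hat z$ and increases afterwards. Step 3 therefore attains (3), and the induction continues.

Each interval takes $O(1)$ operations. It adds at most two affine pieces and one sign pattern to the initial incumbent. Proposition 1 now gives the counts. Steps 1 and 2 take $O(k)$ operations by Lemma 1. ∎

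Including the partial sort, the cost is $O(m+k\log k)$. Running the algorithm for each $k$ solves (1) for all pairs $(k,s)$ in $O(m^2)$ operations.

## 3 Sparsity Under Orthogonality

We now study how the support depends on the tuning parameters. We first show that the count in Theorem 1 is attained, and then vary $k$.

**Varying $s$.** Let $K=\lfloor m/2\rfloor$ and $2\le k\le K$. For large $G$, take

$$
\eta_1=G+K^2+1,\qquad \eta_2=\dots=\eta_{m-K}=G,\qquad \eta_{m+1-j}=j\quad(j\le K).
$$

Then $z_j^+=K^2$ and $z_j^-=j(j-1)/2<K^2$ for $2\le j\le K$. Thus $\bar z=z^-_{k-1}$, and every $D_p$ is positive just to the right of $\bar z$. The pairs of Proposition 1 are

$$
(1,1),(1,2),\dots,(1,k-1),(2,k-2),\dots,(\lfloor k/2\rfloor,\lceil k/2\rceil).
$$

In the interior of each interval, all splits that attain $W$ give the same vector.

The intervals do not depend on $G$, and by (4) neither does the locally Lipschitz function $W(z)+2G(1+z)$. Fix $Z$ beyond all breakpoints. For large $G$, the function $W$ is strictly decreasing on $[0,Z]$. Also $W(0)=Q(\beta^{(k,0,0)})$. So for $s\le Z$ every solution has short mass $s$, and every listed pair is forced for some $s$. At $s=0$ the pair is $(1,0)$. One value of $G$ serves all $k\le K$, which gives the following.

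**Proposition 2.** *For every $m\ge4$ there is an $\eta$ such that, for each $2\le k\le m/2$, every solution path has at least $\lfloor3k/2\rfloor-1$ sign patterns. Over all $(k,s)$, the solutions have $\Omega(m^2)$ sign patterns.*

**Varying $k$.** Fix $s$. Let $F(p,n)$ be the minimum of $Q(\beta^{(p,n,z)})$ over the admissible $z\le s$. This is the value of a strictly convex quadratic program, and duality gives

$$
F(p,n)=\max_{\alpha\ge\gamma}\Big\{2s\gamma-2(1+s)\alpha-\sum_{i\le p}(\eta_i-\alpha)_+^2-\sum_{i>m-n}(\gamma-\eta_i)_+^2\Big\}. \tag{5}
$$

At optimal multipliers, the minimizer has elements $(\eta_i-\alpha)_+$ for $i\le p$ and $-(\gamma-\eta_i)_+$ for $i>m-n$.

**Lemma 2.** *If $(p,n)$ minimizes $F$ among the pairs with sum $k<m$, then $(p+1,n)$ or $(p,n+1)$ minimizes $F$ among the pairs with sum $k+1$.*

The proof can be found in the Appendix.

Call $(p,n)$ *full* if its minimizer has $p+n$ non-zero elements. Without the sign restrictions, the minimizer is (2) with

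$$
z=\min\Big\{s,\ \frac{n(E_p^+-1)-pE_n^-}{p+n}\Big\}.
$$

By convexity, the pair is full exactly when this vector has the required strict signs. Only elements $p$ and, if $n\ge1$, $m-n+1$ need checking. So fullness, and the value of a full pair, take $O(1)$ operations to determine.

The pair $(1,0)$ is full and optimal for $k=1$. Suppose that $(p,n)$ is full and optimal for $k<m$, with minimizer $\hat\beta$. Consider its successors $(p+1,n)$ and $(p,n+1)$. A full successor has a value below $F(p,n)$, by uniqueness of its minimizer. A successor that is not full has a $k$-sparse minimizer, which must then be $\hat\beta$. So if a successor is full, Lemma 2 shows that the best full successor is optimal for $k+1$.

If neither is full, take optimal multipliers $(\alpha,\gamma)$ for $(p,n+1)$. Then $\eta_{m-n}\ge\gamma$ and $\alpha=\eta_1-\hat\beta_1$. The last identity also determines the multiplier $\alpha$ for $(p+1,n)$, so $\eta_{p+1}\le\alpha$. Inserting $(\alpha,\gamma)$ in (5) gives $F(p',n')\ge F(p,n)$ whenever $p'\ge p$ and $n'\ge n$. By Lemma 2, $\hat\beta$ is then optimal for all larger $k$. This proves our second theorem.

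**Theorem 2.** *Let $X'X=I_m$ and $s\ge0$. There are solutions of (1) for $k=1,\dots,m$ with nested supports, in which no non-zero weight changes sign. After sorting, the greedy rule above finds all of them in $O(m)$ operations.*

## 4 Block-Diagonal Case

In this section $X'X$ is block diagonal. Adding a multiple of $\mathbf 1\mathbf 1'$ to $X'X$ changes $Q$ by a constant on the feasible set. The results therefore also cover a market component common to all variables.

### 4.1 Sector designs

Let $s=0$. Suppose that the block of sector $g$ is $\sigma_gI+\omega_g\mathbf 1\mathbf 1'$, with $\sigma_g>0$ and $\omega_g\ge0$. The sectors may differ in size. Sort each sector so that $\eta_{g1}\ge\eta_{g2}\ge\cdots$, and call $j$ the *rank* of variable $(g,j)$.

By rearrangement, some solution is supported on the first $p_g$ variables of each sector, where $\sum_gp_g=k$. We call such a set *initial*. There are exponentially many initial sets in general. To compare variables from different sectors, we define

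$$
c_{gj}=\frac{\sigma_g}{(\sigma_g+(j-1)\omega_g)(\sigma_g+j\omega_g)},\qquad
\theta_{gj}=\eta_{gj}-\frac{\omega_g}{\sigma_g}\sum_{i<j}(\eta_{gi}-\eta_{gj}).
$$

Both quantities are non-increasing in $j$. The following analogue of Lemma 1 is proved in the Appendix.

**Lemma 3.** *For every sector $g$, every $p$ up to its size and every $\tau\in\mathbb R$,*

$$
\max_{x\in\mathbb R_+^p}\Big\{2\sum_{j\le p}(\eta_{gj}-\tau)x_j-\sigma_g\|x\|_2^2-\omega_g(\mathbf 1'x)^2\Big\}=\sum_{j\le p}c_{gj}(\theta_{gj}-\tau)_+^2 .
$$

*The maximizer is $x_j=(\eta_{gj}-\tau-\omega_gw)_+/\sigma_g$, and its sum is $w=\sum_{j\le p}c_{gj}(\theta_{gj}-\tau)_+$.*

For any set $A$ of $k$ variables, put

$$
H(A)=\max_\tau\Big\{-2\tau-\sum_{(g,j)\in A}c_{gj}(\theta_{gj}-\tau)_+^2\Big\}. \tag{6}
$$

The maximizing $\tau$ solves $\sum_Ac_{gj}(\theta_{gj}-\tau)_+=1$ and is found by sorting $k$ numbers. If $A$ is initial, Lemma 3 and duality show that $H(A)$ is the minimum of $Q$ over the non-negative unit-sum vectors supported on $A$. For other sets, $H(A)$ is only an auxiliary quantity.

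Replacing a member of $A$ by a variable whose $c$ and $\theta$ are both at least as large cannot increase $H$. We use this twice.

First, let $\bar A$ be the initial set that has as many members as $A$ in each sector. Then $H(\bar A)\le H(A)$. So the optimal value of (1) is the minimum of $H$ over *all* sets of size $k$, and any minimizer $A$ yields an optimal set $\bar A$.

Second, among variables with the same $c$, those with the largest $\theta$ may be preferred, regardless of their sector.

**Proposition 3.** *For a sector design with $s=0$, the optimal value of (1) is $\min_{|A|=k}H(A)$. The minimum is attained by a set that takes, for each value of $c$, variables with the largest $\theta$.*

If all sectors share $(\sigma,\omega)$, variables of equal rank have the same $c$. An optimal initial set has $r_j=\#\{g:p_g\ge j\}$ members of rank $j$, and $r_1\ge r_2\ge\cdots$ is a partition of the integer $k$. Replacing them by the $r_j$ variables of rank $j$ with the largest $\theta$ does not increase $H$. It is therefore enough to enumerate partitions.

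> **Algorithm 2: Solving (1) for $s=0$ and common $(\sigma,\omega)$**
>
> 1. Sort each sector and compute all $\theta_{gj}$. Sort the variables of each rank by $\theta$.
> 2. For each partition $r_1\ge r_2\ge\cdots$ of $k$ into at most $b$ parts, where $b$ is the largest sector size, let $A_r$ contain the $r_j$ best variables of each rank $j$. Skip $r$ if some rank has too few variables.
> 3. Choose the set $A_r$ with the smallest $H$ and form $\bar A_r$. Solve (6) for $\bar A_r$ and return the weights in Lemma 3.

The number of partitions in step 2 is at most $k^{b-1}$. The number of all partitions of $k$ is less than $e^{\pi\sqrt{2k/3}}$ (Apostol, 1976, Theorem 14.5). This gives the following result.

**Theorem 3.** *Let $s=0$, and let $X'X$ consist of any number of blocks $\sigma I+\omega\mathbf 1\mathbf 1'$ of size at most $b$, with $\sigma>0$ and $\omega\ge0$. Algorithm 2 solves (1) exactly in*

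$$
O\Big(m\log m+k\log(2k)\,\min\big\{k^{b-1},\ e^{\pi\sqrt{2k/3}}\big\}\Big)
$$

*operations.*

For $k=20$ there are at most 627 candidates, whatever the number and sizes of the sectors. By comparison, 100 sectors give more than $10^{20}$ initial sets. The bound is polynomial if $b$ is fixed or $k=O(\log^2m)$. We do not know whether a polynomial algorithm exists when both are unrestricted.

### 4.2 Classification of block designs

A matrix is *irreducible* if no permutation of the variables splits it into smaller diagonal blocks. Fix a rational $s\ge0$ and a finite non-empty family $\mathcal M$ of irreducible, rational, positive definite matrices. Consider the instances of (1) in which every block of $X'X$ belongs to $\mathcal M$. The input is the list of blocks, a rational vector $\eta$, and $k$. The orthogonal case is $\mathcal M=\{(1)\}$.

**Theorem 4.**

*(a) For $s=0$, the problem is solvable in polynomial time if every member of $\mathcal M$ has the form $\sigma I+\omega\mathbf 1\mathbf 1'$, where $\sigma>0$ and $\omega\ge0$ may depend on the member. Otherwise it is NP-hard.*

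*(b) For $s>0$, the problem is solvable in polynomial time if every member of $\mathcal M$ is $1\times1$. Otherwise it is NP-hard.*

The positive statements follow from the preceding arguments. In (a), the number $d$ of distinct values of $c$ is bounded in terms of $\mathcal M$, and Proposition 3 leaves at most $(k+1)^d$ sets. In (b), we sort the variables of each variance and enumerate how many positive and negative weights they receive. This leaves at most $(k+1)^{2|\mathcal M|}$ convex quadratic programs, each solvable in polynomial time (Kozlov et al., 1979).

The hardness statements are proved in the Appendix by a reduction from Subset Sum. Such reductions are familiar in portfolio selection; Gondauri (2026), for instance, encodes the integers in asset-specific risk parameters. Here the blocks are fixed in advance, so the integers must be encoded in $\eta$ alone.

## 5 Appendix

**Proof of Lemma 1.** The positive and negative parts are separate problems. The positive part has elements $(\eta_i-\alpha)_+$, where $\sum_{i\le p}(\eta_i-\alpha)_+=1+z$. Element $j$ is non-zero exactly when $\sum_{i\le p}(\eta_i-\eta_j)_+<1+z$, that is, when $z>z_j^+$.

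For $p=1$, this part contributes $(1+z)^2-2\eta_1(1+z)$. Consider the step from $p-1$ to $p$. If $z\le z_p^+$, nothing changes. Otherwise (2) applies before and after the step. With $E=E_{p-1}^+-1-z$, the objective falls by

$$
\frac{E^2}{p-1}+\eta_p^2-\frac{(E+\eta_p)^2}{p}=\frac{((p-1)\eta_p-E)^2}{p(p-1)}=u_p(z)^2.
$$

For $z>0$, the negative part is the same problem with data $-\eta_m,-\eta_{m-1},\dots$ and mass $z$. For $z=0$ it vanishes, as do all $v_j$. ∎

**Proof of Lemma 2.** For fixed $(\alpha,\gamma)$, the expression in (5) has non-decreasing increments in $p$, and also in $n$, because $\eta$ is sorted. A maximum of convex sequences is convex. So $F$ is convex in each argument.

Next we use a lattice argument in the manner of Topkis (1978). Let $z'$ and $z''$ be the optimal short masses for $(p+1,n)$ and $(p,n+1)$. Use the larger for $(p+1,n+1)$ and the smaller for $(p,n)$. This is admissible also for $n=0$, since then $z'=0$. The scores are non-decreasing in $z$, so (4) gives

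$$
F(p+1,n+1)+F(p,n)\le F(p+1,n)+F(p,n+1).
$$

Together with convexity, this yields

$$
F(p+2,n)-F(p+1,n)\ge F(p+1,n)-F(p,n)\ge F(p+1,n+1)-F(p,n+1).
$$

Hence $\Delta(p,n)=F(p+1,n)-F(p,n+1)$ is non-decreasing in $p$. In the same way it is non-increasing in $n$.

Now let $(p,n)$ be optimal for $k$. The successive differences of $F$ along the pairs with sum $k+1$ are the numbers $\Delta(p',k-p')$. If $p'>p$, then $\Delta(p',k-p')\ge\Delta(p,n-1)\ge0$. If $p'<p$, then $\Delta(p',k-p')\le\Delta(p-1,n)\le0$. In both cases the last inequality is the optimality of $(p,n)$. So the minimum is attained at $(p,n+1)$ or $(p+1,n)$. ∎

**Proof of Lemma 3.** Drop the index $g$. The optimality conditions give $x_j=(\eta_j-\alpha)_+/\sigma$, where $\alpha=\tau+\omega w$ and $w=\mathbf 1'x$. Thus $\psi(\alpha)=\tau$ for the continuous, strictly increasing function

$$
\psi(\alpha)=\alpha-\frac\omega\sigma\sum_{i\le p}(\eta_i-\alpha)_+ .
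$$

Since $\psi(\eta_j)=\theta_j$, we have $x_j>0$ exactly when $\tau<\theta_j$. If exactly $j$ elements are positive, then

$$
w=\frac{\sum_{i\le j}\eta_i-j\tau}{\sigma+j\omega}.
$$

The slope in $\tau$ is $-j/(\sigma+j\omega)=-(c_1+\dots+c_j)$. As $w$ is continuous and vanishes for $\tau\ge\theta_1$, the formula for $w$ follows. By the envelope theorem, the maximum has derivative $-2w$ in $\tau$. It also vanishes for $\tau\ge\theta_1$, and integration completes the proof. ∎

**Proof of hardness in Theorem 4.** Let $M\in\mathcal M$ violate the stated condition. Let $b$ be its order and $\nu>0$ its smallest eigenvalue. Put $\mathcal K=\mathbb R^b_+$ if $s=0$, and $\mathcal K=\mathbb R^b$ if $s>0$.

For $e\in\mathbb R^b$ and $S\subseteq\{1,\dots,b\}$, let $x_S(e)$ minimize $x'Mx-2e'x$ over the vectors in $\mathcal K$ that vanish outside $S$. Given $\lambda>0$, let $\ell_S(e)$ be this minimum plus $\lambda|S|$. Both are continuous in $e$.

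A *switch* consists of $\lambda>0$, two sets $S_0\ne S_1$, and a continuous map $\mu\mapsto e(\mu)$ on an interval $J=[\mu_0,\mu_0']$, with rational $\mu_0<\mu_0'$ and $0\notin J$. We require that for all $\mu\in J$:

- $S_0$ and $S_1$ are exactly the minimizers of $\ell_S(e(\mu))$;
- $\mathbf 1'x_{S_1}(e(\mu))-\mathbf 1'x_{S_0}(e(\mu))=\mu$.

Steps 1–3 construct a switch. All its quantities are fixed expressions in $\mu$ built from rational operations and square roots. They can be approximated in time polynomial in the number of bits required.

*Step 1: reduction to two variables.* Choose a pair $P=\{i,j\}$ and a set $R$ disjoint from it. If $s>0$, let $R$ be the complement of $P$. Define

$$
C=M_{PP}-M_{PR}M_{RR}^{-1}M_{RP},\qquad h=\mathbf 1-M_{PR}M_{RR}^{-1}\mathbf 1,
$$

with $C=M_{PP}$ and $h=\mathbf 1$ if $R$ is empty. Let $\bar x$ equal $\kappa$ on $R$ and zero elsewhere. For $\xi$ in a compact subset of $\mathbb R^2$, set $e_R=(M\bar x)_R$ and $e_P=(M\bar x)_P+\xi$.

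If $x$ is supported on $R\cup P$ and equals $\zeta$ on $P$, its objective is $(x-\bar x)'M(x-\bar x)-2\xi'\zeta$, up to a constant. For a large integer $\kappa$, a set that omits an element of $R$ therefore cannot minimize $\ell_S$. For the other subsets of $R\cup P$, the optimal elements on $R$ are $\kappa\mathbf 1-M_{RR}^{-1}M_{RP}\zeta$, which are positive. What remains is the two-variable objective

$$
\zeta'C\zeta-2\xi'\zeta, \tag{A.1}
$$

with a charge $\lambda$ per variable. The sum of the weights is $\kappa|R|+h'\zeta$.

If $s=0$, give all remaining elements of $e$ a sufficiently negative constant value. By the optimality conditions, adding such an index to $S$ leaves $x_S$ unchanged and costs $\lambda$. So it suffices to construct a switch for (A.1).

*Step 2: two kinds of switch.* Suppose $C_{12}\ne0$. Put $\rho=|C_{12}|/\sqrt{C_{11}C_{22}}\in(0,1)$ and $\lambda=1-\rho$. The *gain* of a subset of $P$ is minus the minimum of (A.1) on that subset.

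(I) Suppose that $h\ne0$, and that $s>0$ or $C_{12}<0$. Take $\zeta^*=(C_{11}^{-1/2},\pm C_{22}^{-1/2})$, with the sign chosen so that $C_{12}\zeta_1^*\zeta_2^*<0$. This vector is positive if $s=0$, and it lies on the ellipse $\zeta'C\zeta=2\lambda$.

For $\zeta$ on this ellipse near $\zeta^*$, put $\xi=C\zeta$. The pair has gain $2\lambda$, so it ties with the empty set. At $\zeta^*$, each single variable has gain at most $(1-\rho)^2<\lambda$, and the strict inequality persists nearby. Take $S_0=R$ and $S_1=R\cup P$. The difference in sums is $\mu=h'\zeta$. As $h\ne0$, it is strictly monotone and non-zero on some subarc, which we parametrize by $\mu$.

(II) Suppose that $C_{12}>0$ and $h_1/\sqrt{C_{11}}\ne h_2/\sqrt{C_{22}}$. Put $\xi=t(\sqrt{C_{11}},\sqrt{C_{22}})$. Each single variable has gain $t^2$, and the pair has gain $2t^2/(1+\rho)$. For $t$ near 1,

$$
\frac{1-\rho}{1+\rho}\,t^2<\lambda<t^2 .
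$$

So $S_0=R\cup\{i\}$ and $S_1=R\cup\{j\}$ are the only minimizers. The difference in sums is $\mu=t(h_2/\sqrt{C_{22}}-h_1/\sqrt{C_{11}})$, which again gives a switch.

*Step 3: one of the two kinds applies.* Let $s>0$, so that $b\ge2$. Choose $i$ with $(M^{-1}\mathbf 1)_i\ne0$. Since $M^{-1}$ is irreducible, there is $j\ne i$ with $(M^{-1})_{ij}\ne0$. Block inversion gives $C^{-1}=(M^{-1})_{PP}$ and $C^{-1}h=(M^{-1}\mathbf 1)_P$. Hence $C_{12}\ne0$ and $h\ne0$, and (I) applies.

Let $s=0$. If some $M_{ij}<0$, use (I) with $R=\emptyset$. If some $M_{ij}>0$ has $M_{ii}\ne M_{jj}$, use (II) with $R=\emptyset$. Otherwise $M$ is non-negative and, by irreducibility, has a constant diagonal. The conditions of (II) are invariant under scaling, so we may take this diagonal to be 1.

There must be three variables whose correlations $\rho_1\ge\rho_2\ge\rho_3$ satisfy $\rho_2>0$ and $\rho_1>\rho_3$. If not, every triple with two positive correlations would have three equal ones. Irreducibility would then make all correlations equal, contrary to the choice of $M$.

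Label these variables so that $M_{ij}=\rho_2$, $M_{il}=\rho_1$ and $M_{jl}=\rho_3$. With $R=\{l\}$, we get $C_{12}=\rho_2-\rho_1\rho_3>0$ and

$$
\frac{h_1}{\sqrt{C_{11}}}=\sqrt{\frac{1-\rho_1}{1+\rho_1}}\ne\sqrt{\frac{1-\rho_3}{1+\rho_3}}=\frac{h_2}{\sqrt{C_{22}}}.
$$

So (II) applies.

*Step 4: the reduction.* Take non-negative integers $a_1,\dots,a_N$, $a\le\sum_la_l$ and $r\le N$. It is NP-complete to decide whether some $I$ with $|I|=r$ has $\sum_{l\in I}a_l=a$. This follows from Subset Sum (Garey and Johnson, 1979) by padding with zeros.

Put

$$
\varepsilon=\frac{\min\{|\mu_0|,\ \mu_0'-\mu_0\}}{1+\sum_la_l},\qquad \mu_l=\mu_0+\varepsilon a_l\in J.
$$

The quantity

$$
\Big|\sum_{l\in I}\mu_l-r\mu_0-\varepsilon a\Big| \tag{A.2}
$$

is zero if $I$ is a solution, and at least $\varepsilon$ otherwise. Indeed, it is a multiple of $\varepsilon$ if $|I|=r$, and at least $|\mu_0|-\varepsilon\sum_la_l$ if $|I|\ne r$.

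Use $N+1$ copies of $M$, so that $m=(N+1)b$. Give copy $l\ge1$ the vector $e^l=e(\mu_l)$, and give copy 0 the vector $e^0=TM\mathbf 1$. Set

$$
\Gamma=bT+\sum_{l=1}^N\mathbf 1'x_{S_0}(e^l)+r\mu_0+\varepsilon a,\qquad k=b+(N-r)|S_0|+r|S_1|.
$$

Choose an integer $T=O(N)$ such that $\Gamma\ge1$ and $\nu T^2\ge\lambda b+1$. If $s>0$, also require $s\Gamma\ge\sum_{l\ge1}\max_{i\in\{0,1\}}\|x_{S_i}(e^l)\|_1$.

In copy 0, the full set is the only minimizer of $\ell_S$, with vector $T\mathbf 1$ and a margin of at least 1. By compactness of $J$, there is a constant $\delta>0$ such that, in every copy, each non-minimizing set exceeds the minimum by at least $\delta$.

Let $\eta=(e^0,\dots,e^N)/\Gamma$ and

$$
\Lambda=\sum_{l=0}^N\min_S\ell_S(e^l)-\lambda k.
$$

If $I$ is a solution, take $T\mathbf 1$ in copy 0, $x_{S_1}(e^l)$ for $l\in I$, and $x_{S_0}(e^l)$ elsewhere. After division by $\Gamma$, this vector is feasible for (1) and has $\Gamma^2Q=\Lambda$.

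Conversely, suppose that no solution $I$ exists. Let $\beta$ be feasible, and let $x^l$ be the blocks of $\Gamma\beta$, with supports $S^l$. Then $x^l\in\mathcal K$ and $\sum_l|S^l|\le k$. Strong convexity gives

$$
\Gamma^2Q(\beta)-\Lambda\ \ge\ \sum_l\Big(\ell_{S^l}(e^l)-\min_S\ell_S(e^l)\Big)+\nu\sum_l\|x^l-x_{S^l}(e^l)\|_2^2 .
$$

If some $S^l$ is not a minimizer, the right side is at least $\delta$. Otherwise put $I=\{l\ge1:S^l=S_1\}$. The total sum of the vectors $x_{S^l}(e^l)$ differs from $\Gamma$ by (A.2), whereas the total sum of the $x^l$ is $\Gamma$. By the Cauchy–Schwarz inequality, the right side is at least $\nu\varepsilon^2/m$.

So the optimal value is at most $\Lambda/\Gamma^2$ in the first case, and at least $\Lambda/\Gamma^2+\delta'$ in the second, where $\delta'=\min\{\delta,\nu\varepsilon^2/m\}/\Gamma^2$. The number $\log(1/\delta')$ is polynomially bounded in the input length.

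Finally, round the elements of $\eta$ to rationals within $\delta'/(10(1+2s))$. This changes $Q$ by at most $\delta'/5$ on the feasible set. Any rational threshold within $\delta'/5$ of $\Lambda/\Gamma^2+\delta'/2$ then separates the two cases. ∎
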